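\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An intrinsic dimension of Euclidean data that reflects the curse of dimensionality, withstands noise, and can be approximated in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov set five goals for a concept of intrinsic dimension based on concentration of measure. He left two of them open: stability under high-dimensional noise, and computational feasibility. For datasets in Euclidean spaces we attain all five by one change in his definition, replacing the separation distance by its infimum over all Gaussian blurrings of the data.

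The resulting dimension $D$ of any finite Euclidean dataset can be approximated within an absolute constant factor in randomized polynomial time. For data in the unit ball, $D$ is recovered within a factor $1+\e$ from $\exp(O_\e(D))$ sample points in every ambient dimension, and exponentially many points are necessary. The same holds under Gaussian noise of bounded amplitude whose variance in each direction is small compared with $1/D$. A large $D$ forces concentration of all $1$-Lipschitz piecewise affine features with $\exp(o(D))$ pieces. On log-concave data the new dimension equals Pestov's.

Two of his axioms hold only in a weakened form. We show that in the original form each of them conflicts with insensitivity to some kind of noise.
\end{abstract}

\section{Introduction}

Most estimators of intrinsic dimension imitate the topological dimension of a manifold. Pestov \cite{P07,P08} proposed to measure instead how badly a dataset suffers from the curse of dimensionality, understood as concentration of its $1$-Lipschitz features. He asked for a dimension that

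\begin{enumerate}
\item signals the curse of dimensionality when it is large;
\item takes nearly the same value on a distribution and on a sample from it;
\item is of order $d$ on $d$-dimensional spheres and cubes;
\item is not affected by high-dimensional noise of amplitude comparable to the size of the data;
\item can be computed efficiently.
\end{enumerate}

His separation dimension $\partial_{sep}$ meets goals (1)--(3). It fails (4), because a noisy sample looks like a simplex, and the separation distance behind it is NP-hard to compute. Pestov suspected that the two failures have a common cause, and suggested restricting the class of features. That suggestion was developed in \cite{HSS,SHS}, with computable results for features such as distances to points. To our knowledge, no dimension has been shown to meet all five goals.

We find a common remedy for the two failures in Euclidean spaces, the setting in which goal (4) was posed. We keep all the features, and allow the dataset $X$ to be blurred before it is observed. That is, we replace $X$ by $X+\sigma G$, where $G$ is a standard Gaussian vector, and choose the $\sigma$ that makes the separation distance smallest. The blur has length about $\sigma\sqrt d$, which may be huge, but any one feature fluctuates under it only by about $\sigma$. This defines the \emph{blurred dimension} $\partial^*$ (Section~\ref{s:def}). With $D=\partial^*(X)$, the five goals are met as follows.

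\begin{enumerate}
\item A family of datasets in the unit ball has $\partial^*\to\infty$ if and only if it becomes a L\'evy family after a vanishing blur. On the unblurred data, every $1$-Lipschitz piecewise affine feature with $m$ pieces concentrates at the scale $\sqrt{\ln(2m)/D}$ (Theorems \ref{t:levy} and \ref{t:curse}).
\item For $X$ in the unit ball, a sample of size $\exp(C_\e D)$ has, with high confidence, dimension within a factor $1+\e$ of $D$. Neither the ambient dimension nor covering numbers enter. No method can manage with $\exp(cD)$ points (Theorem \ref{t:noise} and Proposition \ref{p:lower}).
\item Spheres, solid cubes and Hamming cubes, in their Euclidean metrics, have $\partial^*=\Theta(d)$. Every log-concave distribution has $\partial^*=\partial_{sep}$ (Proposition \ref{p:norm}).
\item The sampling result survives Gaussian noise of bounded amplitude and arbitrary covariance, provided the variance in each direction is at most $c_\e/D$. A weaker bound covers bounded centred noise that depends on the datapoint (Theorems \ref{t:noise} and \ref{t:general}).
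\item For \emph{every} finite Euclidean dataset, $D$ can be approximated within an absolute constant factor in randomized polynomial time (Theorem \ref{t:alg}).
\end{enumerate}

The last statement is the main result. Asking whether two large sets lie far apart is a question about vertex separators, for which spectral methods are in general too weak. After a blur comparable to the separation, it becomes a question about cuts of constant conductance, and there Cheeger's inequality loses only a constant. Sets of small measure need a second argument, which compares likelihoods with those of a well-connected core of the data.

There is a price. Pestov's axiom of concentration holds only up to blur, and continuity in Gromov's distance is replaced by continuity in the mass transportation distance. Section \ref{s:price} shows why.

\section{\label{s:def}Concentration of measure after blurring}

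\subsection{Datasets and the separation distance}

A \emph{dataset} is a random vector $X$ in some $\R^d$ with $R(X)^2=\E|X-\E X|^2<\infty$. A list of points $x_1,\dots,x_N$ with the uniform measure is a \emph{finite} dataset. A \emph{feature} is a real $1$-Lipschitz function. The letters $G,G'$ denote standard Gaussian vectors independent of everything else, and $\Phi$ is the standard normal distribution function. We write $C,c$ for positive absolute constants, and $C_\e,c_\e$ for constants that depend only on $\e$.

For $0<\kappa\le1/2$, Gromov's \emph{separation distance} $\sep_\kappa(X)$ is the supremum of the distances between two Borel sets of probability at least $\kappa$ each \cite{Gr}. A sequence of datasets is a \emph{L\'evy family} if $\sep_\kappa\to0$ for every $\kappa$. Pestov's dimension is
\[\partial_{sep}(X)=\Big[2\int_0^{1/2}\sep_\kappa(X)\,d\kappa\Big]^{-2}.\]

If $f$ is a feature, $\PP[f(X)\le a]\ge\kappa$ and $\PP[f(X)\ge b]\ge\kappa$, then $b-a\le\sep_\kappa(X)$. In particular,
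\begin{equation}\label{e:med}
\PP\big[|f(X)-\med f(X)|>\sep_\kappa(X)\big]\le2\kappa .
\end{equation}
Conversely, apply Chebyshev's inequality to the distance from one of the two sets. It gives
\begin{equation}\label{e:var}
\sep_\kappa(X)\le 2\rho/\sqrt\kappa\quad\text{if }\Var f(X)\le\rho^2\text{ for all features }f.
\end{equation}
One can always take $\rho=R(X)$.

Put $L(\kappa)=\sqrt{2\ln(1/\kappa)}$. We will use the elementary bounds
\begin{equation}\label{e:phi}
L(\kappa)/3\le\Phi^{-1}(1-\kappa)\le L(\kappa),\qquad 0<\kappa\le1/4 .
\end{equation}

\subsection{Blurred dimension}

Regard $\R^d$ as a subspace of $\R^{d'}$ for every $d'\ge d$, and let $G_{d'}$ be standard Gaussian in $\R^{d'}$. Define
\[\sep^\sigma_\kappa(X)=\sup_{d'\ge d}\sep_\kappa(X+\sigma G_{d'}),\qquad
\sep^*_\kappa(X)=\inf_{\sigma\ge0}\sep^\sigma_\kappa(X),\]
\[s^*(X)=2\int_0^{1/2}\sep^*_\kappa(X)\,d\kappa,\qquad \partial^*(X)=s^*(X)^{-2}.\]
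We call $\partial^*$ the \emph{blurred dimension}. The supremum over $d'$ makes it depend only on the metric and the measure of $X$, and not on the embedding. As with $\partial_{sep}$, dimensions should be compared among datasets of comparable size.

Taking $\sigma=0$ gives $\sep^*_\kappa\le\sep_\kappa$, and so $\partial^*\ge\partial_{sep}$. Since $\sep^*_\kappa$ is non-increasing in $\kappa$,
\begin{equation}\label{e:markov}
2\kappa\,\sep^*_\kappa(X)\le s^*(X).
\end{equation}
An extra coordinate carries blur alone, so by \eqref{e:phi}
\begin{equation}\label{e:floor}
\sep^\sigma_\kappa(X)\ge\tfrac23\,\sigma L(\kappa)\ge\sigma,\qquad \kappa\le1/4 .
\end{equation}

\subsection{Three lemmas on Gaussian noise}

\begin{lemma}\label{l:add}
Let $Z$ be a centred Gaussian vector, independent of $Y$, with covariance at most $\eta^2I$. For $0<\theta<\kappa$,
\[\sep_\kappa(Y+Z)\le\sep_{\kappa-\theta}(Y)+2\eta L(\theta).\]
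\end{lemma}

\begin{proof}
Let $A,B$ be sets at distance $\delta$, each containing $Y+Z$ with probability at least $\kappa$. Let $f$ be the distance to $A$. Then $F(y)=\E f(y+Z)$ is a feature. By Gaussian concentration \cite{Le01}, each of the differences $\pm(f(Y+Z)-F(Y))$ exceeds $\eta L(\theta)$ with probability at most $\theta$. Hence both events $F(Y)\le\eta L(\theta)$ and $F(Y)\ge\delta-\eta L(\theta)$ have probability at least $\kappa-\theta$.
\end{proof}

The next fact is known from \cite{BL}, and it underlies randomized smoothing of classifiers \cite{CRK}.

\begin{lemma}\label{l:blur}
Let $h$ be a Borel function with values in $[0,1]$, and let $H(y)=\E h(y+\eta G)$ with $\eta>0$. For $0<\alpha<\beta<1$, the sets $\{H\le\alpha\}$ and $\{H\ge\beta\}$ are at distance at least $\eta\,(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha))$.
\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma, among all $h$ with $H(y)\le\alpha$ the value $H(y')$ is largest for the indicator of a half-space. Thus $H(y')\le\Phi(\Phi^{-1}(\alpha)+|y-y'|/\eta)$.
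\end{proof}

\begin{lemma}\label{l:stab}
Let $X,X'$ be datasets in $\R^d$. Let $Z,Z'$ be centred Gaussian vectors, independent of them, with covariances at most $\eta^2I$. Suppose the laws of $X+Z$ and $X'+Z'$ are within $\theta$ in total variation. Then for $0<\e\le1$,
\[s^*(X)\le(1+\e)s^*(X')+C_\e\big(\eta+R(X)\sqrt\theta\big).\]
\end{lemma}

\begin{proof}
Fix $\sigma\ge0$ and $d'\ge d$. Let $Z''$ be an independent centred Gaussian vector in $\R^{d'}$ with covariance $\eta^2I-\operatorname{Cov}Z$. Then $X+\sqrt{\sigma^2+\eta^2}\,G$ has the law of $X+Z+Z''+\sigma G$. This law is within $\theta$ of that of $(X'+\sigma G)+(Z'+Z'')$, and the last summand has covariance at most $2\eta^2I$.

Put $\beta=\e/4$. For $\kappa\ge\theta/\beta$, Lemma \ref{l:add} gives
\[\sep_\kappa\big(X+\sqrt{\sigma^2+\eta^2}\,G\big)\le\sep_{(1-2\beta)\kappa}(X'+\sigma G)+3\eta L(\beta\kappa).\]
Taking the supremum over $d'$ and then the infimum over $\sigma$, we get
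\[\sep^*_\kappa(X)\le\sep^*_{(1-2\beta)\kappa}(X')+3\eta L(\beta\kappa).\]
For $\kappa<\theta/\beta$ use $\sep^*_\kappa(X)\le2R(X)/\sqrt\kappa$, from \eqref{e:var}. Now integrate, noting that $(1-2\beta)^{-1}\le1+\e$.
\end{proof}

To bound total variation we use a standard identity, as in \cite{GGNP}. If $\ell_x$ is the density of $x+\eta G$ with respect to the law of $\eta G$, then
\begin{equation}\label{e:chi}
\E\,\ell_x(\eta G)\,\ell_{x'}(\eta G)=\exp(\ip{x}{x'}/\eta^2).
\end{equation}
Consequently, if $\tilde\xi$ is an independent copy of $\xi$, the squared total variation distance between $\xi+\eta G$ and $\eta G$ is at most $\E\exp(\ip\xi{\tilde\xi}/\eta^2)-1$.

\section{The axioms revisited}

\subsection{Curse of dimensionality}

Pestov's first axiom says that the dimension tends to infinity exactly on L\'evy families. Here is its counterpart.

\begin{theorem}\label{t:levy}
Let $X_n$ be datasets in the unit balls of spaces $\R^{d_n}$. Then $\partial^*(X_n)\to\infty$ if and only if $(X_n+\sigma_nG_{d_n})$ is a L\'evy family for some $\sigma_n\to0$.
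\end{theorem}

\begin{proof}
Suppose $s^*(X_n)\to0$, and put $\kappa_n=s^*(X_n)^{1/2}+1/n$. By \eqref{e:markov} there are $\sigma_n$ with $\sep^{\sigma_n}_{\kappa_n}(X_n)\to0$, and $\sigma_n\to0$ by \eqref{e:floor}. As $\kappa_n\to0$, the blurred family is L\'evy.

Conversely, apply Lemma \ref{l:add} to the blur in the extra coordinates. It gives
\[\sep^*_\kappa(X_n)\le\sep_{\kappa/2}(X_n+\sigma_nG_{d_n})+2\sigma_nL(\kappa/2)\to0 .\]
Since $\sep^*_\kappa(X_n)\le2$, we conclude by dominated convergence.
\end{proof}

A high blurred dimension also afflicts the data themselves. Say that $f$ \emph{has $m$ slopes} if there are vectors $a_1,\dots,a_m$ in the unit ball with
\[|f(x+z)-f(x)|\le\max_j|\ip{a_j}z|\quad\text{for all }x,z .\]
Every $1$-Lipschitz piecewise affine function with $m$ pieces has $m$ slopes. For instance, a $1$-Lipschitz function computed by a ReLU network with $k$ units has $2^k$ slopes.

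\begin{theorem}\label{t:curse}
Let $X$ be a dataset and $D=\partial^*(X)$.

(a) If $f$ has $m$ slopes, then $\E|f(X)-\med f(X)|\le C\sqrt{\ln(2m)/D}$.

(b) If $X$ lies in the unit ball, then for all unit vectors $t_1,\dots,t_m$,
\[\E\max_j\ip{t_j}{X-\E X}\le C\big(\ln(2m)/D\big)^{1/8}.\]
\end{theorem}

\begin{proof}
(a) Let $\zeta_t$ be the $t$-quantile of $f(X)$, and let $\kappa\le1/4$. Outside an event of probability $\kappa$ we have $|f(X+\sigma G)-f(X)|\le\sigma L(\kappa/2m)$. Hence, by \eqref{e:floor},
\[\zeta_{1-2\kappa}-\zeta_{2\kappa}\le\sep^\sigma_\kappa(X)+2\sigma L(\kappa/2m)\le C\sqrt{\ln(2m)}\;\sep^\sigma_\kappa(X).\]
Take the infimum over $\sigma$, and use $\E|f-\med f|=\int_0^{1/2}(\zeta_{1-t}-\zeta_t)\,dt$.

(b) Write $\bar X=X-\E X$, and let $\omega\le1$ be the expectation to be bounded. We may assume $\omega>0$. Put
\[\kappa=\omega^2/100,\qquad \eta=\frac{\omega}{8\sqrt{\ln(2m)}}.\]
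By \eqref{e:markov} it suffices to prove $\sep^*_\kappa(X)\ge\omega\eta/4$. Suppose instead that $\sep^\sigma_\kappa(X)<\omega\eta/4$ for some $\sigma$. Then $\sigma\le\eta$ by \eqref{e:floor}.

Let $Y=\bar X+\sigma G$ and $Y'=Y+\eta G'$. Let $t(y)$ be the first $t_j$ that maximizes $\ip{t_j}y$. Since $\E\max_j|\ip{t_j}{Y'-\bar X}|\le2\eta\sqrt{\ln(2m)}=\omega/4$, we have
\[\E\ip{t(Y')}{\bar X}\ge\omega/2 .\]

For $g\in\R^d$ put $\psi_g(y)=\E\operatorname{sign}\ip g{t(y+\eta G')}$. This is the blur of a function bounded by $1$, so it is bounded by $1$ and is $1/\eta$-Lipschitz. By \eqref{e:med},
\[\Var\psi_g(Y)\le\omega^2/16+8\kappa<\omega^2/7 .\]
Now let $g$ be an independent standard Gaussian vector. Then $\E_g\operatorname{sign}\ip gt\,\ip gx=\sqrt{2/\pi}\,\ip tx$ for each unit vector $t$. As $\bar X$ is centred and $\E|\bar X|^2\le1$, the Cauchy--Schwarz inequality gives
\[\frac{\omega}{\sqrt{2\pi}}\le\E\,\psi_g(Y)\ip g{\bar X}\le\frac\omega{\sqrt7},\]
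which is false.
\end{proof}

Part (b) is the instability of nearest neighbours \cite{BGRS}, and it persists up to exponential database sizes. Let $X$ be a centred query on the unit sphere, and take any database of $\exp(o(D))$ points on that sphere. The mean squared distance from $X$ to its nearest neighbour is $2-o(1)$, while to any fixed point it is $2$.

Next let $X$ be an $N$-point dataset in the unit ball, and take for $t_j$ the directions of the vectors $x_j-\E X$. Part (b) gives
\begin{equation}\label{e:logN}
\partial^*(X)\le C\omega^{-8}\ln(2N),\qquad\text{where }\omega=\E|X-\E X| .
\end{equation}

\subsection{Normalization}

\begin{proposition}\label{p:norm}
(a) If $X$ is log-concave, then $\partial^*(X)=\partial_{sep}(X)$.

(b) The uniform measures on the unit sphere of $\R^d$, on $d^{-1/2}[0,1]^d$ and on $d^{-1/2}\{0,1\}^d$ have $\partial^*=\Theta(d)$.

(c) The uniform measure $\Delta_N$ on $N\ge2$ orthonormal vectors has $\partial^*=\Theta(\ln N)$.
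\end{proposition}

\begin{proof}
(a) Klartag and Putterman \cite[Theorem 1.2]{KP} proved that a log-concave measure is the image of its convolution with the standard Gaussian measure under a $1$-Lipschitz map. By scaling, $\sep_\kappa(X)\le\sep_\kappa(X+\sigma G)$ for every $\sigma$.

(b) Theorem \ref{t:curse}(a), applied to one coordinate, gives $s^*\ge c/\sqrt d$. The sphere and the solid cube satisfy the Poincar\'e inequality with constant $C/d$. So does the Hamming cube after a blur with $\sigma=d^{-1/2}$, in every $\R^{d'}$, because the Poincar\'e inequality tensorizes \cite{Le01}. Now \eqref{e:var} gives $s^*\le C/\sqrt d$.

(c) The maximum of the first $\lfloor N/2\rfloor$ coordinates takes each of the values $0$ and $1$ with probability at least $1/3$. So $s^*\ge c/\sqrt{\ln N}$ by Theorem \ref{t:curse}(a). For $\eta^2=2/\ln N$, the identity \eqref{e:chi} shows that $\Delta_N+\eta G$ is within $N^{-1/4}$ of $\eta G$ in total variation. Lemma \ref{l:stab} with $X'=0$ gives $s^*\le C/\sqrt{\ln N}$.
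\end{proof}

\subsection{Dependence on the dataset}

Let $d_{mass}(X,X')$ be the infimum of $\E|X-X'|$ over all couplings.

\begin{proposition}\label{p:mass}
For $X,X'$ in the unit ball and $0<\e\le1$,
\[|s^*(X')-s^*(X)|\le\e s^*(X)+C_\e\,d_{mass}(X,X')^{1/3}.\]
\end{proposition}

\begin{proof}
The laws of $x+\eta G$ and $x'+\eta G$ are within $|x-x'|/\eta$ in total variation. Apply Lemma \ref{l:stab} in both directions, with $\eta=d_{mass}^{1/3}$ and $\theta=\eta^2$.
\end{proof}

\section{\label{s:alg}Complexity}

\begin{theorem}\label{t:alg}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given points $x_1,\dots,x_N\in\mathbb Q^d$ and $\delta>0$, it runs in time polynomial in the input length and $\ln(1/\delta)$. With probability at least $1-\delta$ it returns a number $\hat s$ with
\[s^*(X)/C\le\hat s\le Cs^*(X),\]
where $X$ is the dataset formed by the points. Thus $\hat s^{-2}$ approximates $\partial^*(X)$ within an absolute constant factor.
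\end{theorem}

The rest of the section proves this. We may assume that the points are not all equal. Let $\Delta$ be a rational number between the diameter of $X$ and twice the diameter. Theorem \ref{t:curse}(a), applied to the linear feature along a diameter, gives
\begin{equation}\label{e:diam}
s^*(X)\ge c\Delta/N .
\end{equation}
For $B\subseteq\{1,\dots,N\}$, let $X_B$ be the dataset formed by the $x_i$ with $i\in B$.

\subsection{The confusion graph}

Fix $\sigma>0$. Let $J$ be a uniformly random index, let $Y=x_J+\sigma G$, and put
\[\pi_i(y)=\PP[J=i\mid Y=y]=\frac{e^{-|y-x_i|^2/2\sigma^2}}{\sum_je^{-|y-x_j|^2/2\sigma^2}},\qquad w_{ij}=N\,\E\,\pi_i(Y)\pi_j(Y).\]
The matrix $(w_{ij})$ is symmetric and stochastic. It records how often the blur causes $x_i$ to be mistaken for $x_j$, and it is unchanged if extra coordinates are added. Write $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$, and set $\varphi=1/64$.

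The first lemma says that a balanced sparse cut of this graph yields a separation at \emph{every} level of blur. The argument is a relative of Ledoux's semigroup proof of Buser's inequality \cite{Le94}; see also \cite{Mi}.

\begin{lemma}\label{l:cut}
If $|U|\ge N/4$, $|U^c|\ge N/4$ and $w(U,U^c)\le2\varphi N$, then $\sep^*_{1/8}(X)\ge\sigma/2$.
\end{lemma}

\begin{proof}
We show that $\sep^{\sigma'}_{1/8}(X)\ge\sigma/2$ for every $\sigma'$. For $\sigma'\ge\sigma/2$ this follows from \eqref{e:floor}.

Let $\sigma'<\sigma/2$, and put $\eta=\sqrt{\sigma^2-\sigma'^2}\ge\sigma/2$. The function $h=\sum_{i\in U}\pi_i$ satisfies
\[\E[1-h(Y);\,J\in U]=\E[h(Y);\,J\notin U]=w(U,U^c)/N\le2\varphi .\]
Let $H(y)=\E h(y+\eta G')$ and $Y'=x_J+\sigma'G$. The same bounds hold with $H(Y')$ in place of $h(Y)$. By Markov's inequality, each of the events $H(Y')\ge3/4$ and $H(Y')\le1/4$ has probability at least $1/4-8\varphi=1/8$. By Lemma \ref{l:blur}, the corresponding sets are at distance at least $2\eta\,\Phi^{-1}(3/4)\ge\sigma/2$.
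\end{proof}

The second lemma says that a subgraph with a spectral gap is concentrated after blurring. It decomposes the variance of a mixture in the usual way, cf.\ \cite{CCN}.

\begin{lemma}\label{l:core}
Suppose that for all $F\in\R^B$, with mean $\bar F$,
\begin{equation}\label{e:gap}
\frac12\sum_{i,j\in B}w_{ij}(F_i-F_j)^2\ge\frac{\varphi^2}4\sum_{i\in B}(F_i-\bar F)^2 .
\end{equation}
Then for all $\sigma'\ge\sigma$ and $\kappa\le1/2$,
\[\sep^{\sigma'}_\kappa(X_B)\le C\big(\sigma\ln(1/\kappa)+\sigma'L(\kappa)\big).\]
\end{lemma}

\begin{proof}
Work in any $\R^{d'}$. Let $f$ be Lipschitz, and put $F_i=\E f(x_i+\sigma G)$. A variance is at most the second moment about any point, and $\sum_{j\in B}\pi_j\le1$. So for every $y$,
\[\frac12\sum_{i,j\in B}\pi_i(y)\pi_j(y)(F_i-F_j)^2\le\sum_{i\in B}\pi_i(y)\big(F_i-f(y)\big)^2 .\]
Substitute $y=Y$, take expectations and multiply by $N$. This bounds the left side of \eqref{e:gap} by $\sum_{i\in B}\Var f(x_i+\sigma G)$. The law of total variance and the Gaussian Poincar\'e inequality now give
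\[\Var f(X_B+\sigma G)\le\frac{1+4/\varphi^2}{|B|}\sum_{i\in B}\Var f(x_i+\sigma G)\le C\sigma^2\,\E|\nabla f(X_B+\sigma G)|^2 .\]

By the theorem of Gromov and Milman \cite{GM,Le01}, a Poincar\'e inequality with constant $\rho^2$ implies $\sep_\kappa\le C\rho\ln(1/\kappa)$. This proves the claim for $\sigma'=\sigma$. For larger $\sigma'$, apply Lemma \ref{l:add} with $\theta=\kappa/2$.
\end{proof}

\subsection{First stage: finding a core}

For a given $\sigma$, the following procedure attempts to find a large set $B$ satisfying \eqref{e:gap}. It cuts repeatedly along eigenvectors, as in \cite{KVV}.

Sample $Y$ polynomially many times. Subtract the error margin from the empirical averages, and replace negative values by zero. With high probability this produces a symmetric matrix $\hat w$ with
\[0\le\hat w_{ij}\le w_{ij}\le\hat w_{ij}+\varphi/N .\]

Start with $B=\{1,\dots,N\}$, and repeat the following steps while $|B|>3N/4$.

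\begin{itemize}
\item Compute a non-constant $F\in\R^B$ whose Rayleigh quotient
\[\lambda=\frac{\frac12\sum_{i,j\in B}\hat w_{ij}(F_i-F_j)^2}{\sum_{i\in B}(F_i-\bar F)^2}\]
is within $\varphi^2/4$ of the minimum.
\item If $\lambda\ge\varphi^2/2$, stop with \emph{success}. Since $w\ge\hat w$, the set $B$ then satisfies \eqref{e:gap}.
\item Otherwise use Cheeger's inequality in its algorithmic form \cite{Mih}. For a graph with weighted degrees at most $1$, it provides a non-empty upper or lower level set $S$ of $F$ with
\[|S|\le|B|/2,\qquad \hat w(S,B\setminus S)\le\sqrt{2\lambda}\,|S|\le\varphi|S| .\]
Remove $S$ from $B$.
\end{itemize}

If the loop ends without success, then $3N/8<|B|\le3N/4$. Summing over the removed sets gives $\hat w(B^c,B)\le\varphi N$, and hence $w(B^c,B)\le2\varphi N$. By Lemma \ref{l:cut},
\begin{equation}\label{e:fail}
\text{failure at }\sigma\text{ implies}\quad\sigma\le2\,\sep^*_{1/8}(X).
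\end{equation}

Run the procedure for $\sigma=2^j\Delta/N$, $j=0,1,2,\dots$, until it succeeds. Since $\sep^*_{1/8}\le\Delta$, this takes $O(\ln N)$ attempts. Let $\sigma_0$ be the successful value and $B$ the resulting \emph{core}, so that $|B|>3N/4$. If $j=0$ use \eqref{e:diam}, and otherwise use \eqref{e:fail} at $\sigma_0/2$ together with \eqref{e:markov}. In both cases
\begin{equation}\label{e:s0}
\Delta/N\le\sigma_0\le Cs^*(X).
\end{equation}

\subsection{Second stage: sets of small measure}

The number $\sigma_0$ does not yet determine $s^*(X)$, because small groups of points outside the core may dominate the integral. We measure them by the blur needed to make them plausible under the core.

Let $p_\sigma$ and $q_\sigma$ be the densities of $X+\sigma G$ and $X_B+\sigma G$. Both are explicit Gaussian mixtures. Define the random variable
\[\Lambda_\sigma=\frac{p_\sigma(X+\sigma G)}{q_\sigma(X+\sigma G)}.\]
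Its law is unchanged if extra coordinates are added.

\begin{lemma}\label{l:tails}
Let $\kappa\le1/16$ and $\sigma\ge\sigma_0$.

(a) If $\PP[\Lambda_\sigma>\kappa^{-38}]\le4\kappa$, then $\sep^*_{5\kappa}(X)\le C\big(\sigma_0\ln(1/\kappa)+\sigma L(\kappa)\big)$.

(b) If $\sigma L(\kappa)>3\,\sep^*_\kappa(X)$, then $\PP[\Lambda_\sigma>\kappa^{-37}]\le2\kappa$.
\end{lemma}

\begin{proof}
(a) Suppose a set has $p_\sigma$-measure at least $5\kappa$. Then a part of it, of $p_\sigma$-measure at least $\kappa$, satisfies $q_\sigma\ge\kappa^{38}p_\sigma$. So the set has $q_\sigma$-measure at least $\kappa^{39}$. Therefore $\sep^\sigma_{5\kappa}(X)\le\sep^\sigma_{\kappa^{39}}(X_B)$, and Lemma \ref{l:core} applies.

(b) Write $L=L(\kappa)$. Choose $\sigma'$ with $\sep^{\sigma'}_\kappa(X)<\sigma L/3$. By \eqref{e:floor} we have $\sigma'<\sigma/2$, so $\eta=\sqrt{\sigma^2-\sigma'^2}\ge\sigma/2$. Put
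\[Q=\{p_\sigma>\kappa^{-37}q_\sigma\},\qquad H(y)=\PP[y+\eta G'\in Q].\]
Then $\E H(X_B+\sigma'G)=\int_Qq_\sigma\le\kappa^{37}$. By Markov's inequality, $H(X_B+\sigma'G)\le\kappa^{36}$ with probability at least $1/2$. As the core contains more than $3/4$ of the points,
\[\PP[H(X+\sigma'G)\le\kappa^{36}]\ge3/8\ge\kappa .\]

By Lemma \ref{l:blur} and \eqref{e:phi}, the sets $\{H\le\kappa^{36}\}$ and $\{H\ge\kappa\}$ are at distance at least
\[\eta\big(L(\kappa^{36})/3-L\big)=\eta L>\sep^{\sigma'}_\kappa(X).\]
So the second set contains $X+\sigma'G$ with probability less than $\kappa$. It follows that
\[\PP[X+\sigma G\in Q]=\E H(X+\sigma'G)\le2\kappa .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:alg}]
Let $K=4+\lceil\log_2N\rceil$, and put $\kappa_k=2^{-k}$ for $4\le k\le K$. For each $k$, try $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$ in turn. By sampling, compute a number $\beta$ that with high probability satisfies
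\[\PP[\Lambda_\sigma>\kappa_k^{-38}]-\kappa_k\le\beta\le\PP[\Lambda_\sigma>\kappa_k^{-37}]+\kappa_k .\]
Let $\sigma_k$ be the first value for which $\beta\le3\kappa_k$.

By Lemma \ref{l:tails}(b), every rejected value satisfies $\sigma L(\kappa_k)\le3\,\sep^*_{\kappa_k}(X)\le3\Delta$. So the search ends after $O(\ln N)$ trials, and
\begin{equation}\label{e:up}
\sigma_kL(\kappa_k)\le\sigma_0L(\kappa_k)+6\,\sep^*_{\kappa_k}(X).
\end{equation}
By Lemma \ref{l:tails}(a), the accepted value satisfies
\begin{equation}\label{e:down}
\sep^*_{5\kappa_k}(X)\le C\big(k\sigma_0+\sigma_kL(\kappa_k)\big).
\end{equation}
The algorithm returns
\[\hat s=\sigma_0+\sum_{k=4}^K\kappa_kL(\kappa_k)\,\sigma_k .\]

By monotonicity, $\sum_k\kappa_k\,\sep^*_{\kappa_k}(X)\le s^*(X)$. Hence \eqref{e:up} and \eqref{e:s0} give $\hat s\le Cs^*(X)$.

In the other direction, the intervals $[5\kappa_k,10\kappa_k]$ cover $[5\kappa_K,1/2]$, and $\kappa_K\Delta\le\Delta/N\le\sigma_0$. By \eqref{e:down},
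\[\tfrac12s^*(X)\le5\kappa_K\Delta+\sum_{k=4}^K5\kappa_k\,\sep^*_{5\kappa_k}(X)\le C\hat s .\]

It remains to count the cost. We estimate polynomially many means of variables in $[0,1]$, each to an accuracy polynomial in $1/N$. By Hoeffding's inequality, a number of samples polynomial in $N$ and $\ln(1/\delta)$ makes all the estimates valid with probability at least $1-\delta$. The algorithm is aborted if it exceeds the numbers of attempts found above. The weights, the Rayleigh quotients and the thresholds for $\Lambda_\sigma$ are needed only up to the stated margins, so polynomially many bits of precision suffice.
\end{proof}

\section{Sampling and high-dimensional noise}

\subsection{Gaussian noise of arbitrary covariance}

Pestov asked for noise stability in the model of \cite{Bl}, where a signal is corrupted by independent Gaussian noise of unknown covariance. The following theorem treats sampling and such noise together. The case $\xi=0$ is included.

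\begin{theorem}\label{t:noise}
Let $X$ lie in the unit ball of $\R^d$. Let $\xi$ be an independent centred Gaussian vector with covariance at most $b^2I$ and $\E|\xi|^2\le\tau^2$. Let $X_n$ be the finite dataset formed by $n\ge2$ independent copies of $X+\xi$. Then with probability at least $1-2n^{-1/16}$, for all $0<\e\le1$,
\[|s^*(X_n)-s^*(X)|\le\e s^*(X)+C_\e\Big(b+\frac{1+\tau}{\sqrt{\ln n}}\Big).\]
\end{theorem}

\begin{proof}
Put $\eta^2=8b^2+(4+8\tau^2)/\ln n$. The eigenvalues $\lambda_i$ of the covariance of $\xi$ satisfy $4\lambda_i/\eta^2\le1/2$, so
\[\E e^{|X+\xi|^2/\eta^2}\le e^{2/\eta^2}\prod_i(1-4\lambda_i/\eta^2)^{-1/2}\le e^{(2+4\tau^2)/\eta^2}\le\sqrt n .\]

Consider densities with respect to the law of $\eta G$. The density of $X_n+\eta G$ is an average of $n$ independent copies of $\ell_{X+\xi}$, and its mean is the density of $X+\xi+\eta G$. By \eqref{e:chi}, the expected squared $L^2$ distance between the two densities is at most $n^{-1/2}$. So their total variation distance $\theta$ has $\E\theta\le n^{-1/4}$. Also $\E R(X_n)^2\le1+\tau^2$.

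By Markov's inequality, with probability at least $1-2n^{-1/16}$,
\[\theta\le n^{-1/8}\quad\text{and}\quad R(X_n)\le(1+\tau)\,n^{1/32}.\]
Apply Lemma \ref{l:stab} in both directions. The Gaussian vector added to $X_n$ is $\eta G$, and the one added to $X$ is $\xi+\eta G$. Both have covariance at most $2\eta^2I$. The terms $R(X)\sqrt\theta$ and $R(X_n)\sqrt\theta$ are at most $(1+\tau)n^{-1/32}$.
\end{proof}

The noise in goal (4) has covariance $I/d$, so $\tau=1$ and $b=d^{-1/2}$. With $D=\partial^*(X)<\infty$, the theorem shows that $\partial^*(X_n)$ is within a factor $1+\e$ of $D$ once
\[d\ge C_\e D\quad\text{and}\quad\ln n\ge C_\e D .\]
The sample size does not grow with $d$, and nothing needs to be known about the noise. Its dependence on $D$ cannot be improved, apart from the constant.

\begin{proposition}\label{p:lower}
Let $n\ge2$, and let $D'$ be arbitrarily large. No test based on $n$ noiseless sample points can distinguish $\partial^*(X)\le C\ln n$ from $\partial^*(X)\ge D'$ with probability $2/3$ for all datasets $X$ in Euclidean unit balls.
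\end{proposition}

\begin{proof}
Let $N=10n^2$, and let $M>N$ be large. Compare $\Delta_M$ with the copy of $\Delta_N$ on a uniformly random set of $N$ of its vertices. In both cases the sample contains a repetition with probability at most $1/20$. Conditioned on there being none, the two samples have the same law. By Proposition \ref{p:norm}(c), the two dimensions are $\Theta(\ln M)$ and $\Theta(\ln n)$.
\end{proof}

Sampling also makes the algorithm sublinear.

\begin{corollary}
Let $0<\alpha<1$. Suppose we have random access to an $N$-point dataset $X$ in the unit ball with $\E|X-\E X|\ge\omega>0$. Then $\partial^*(X)$ can be approximated within a factor $C/(\alpha\omega^8)$, with probability $2/3$, in time $N^\alpha$ times a polynomial in the bit length of one point.
\end{corollary}

\begin{proof}
Draw $n=\lceil\max\{C,N^{c\alpha}\}\rceil$ points, run Theorem \ref{t:alg} on them, and add $1/\sqrt{\ln n}$ to the output. By Theorem \ref{t:noise} with $\e=1/2$, the result lies between $cs^*(X)$ and $C(s^*(X)+1/\sqrt{\ln n})$. By \eqref{e:logN}, $1/\sqrt{\ln n}\le C\alpha^{-1/2}\omega^{-4}s^*(X)$.
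\end{proof}

\subsection{Noise that depends on the datapoint}

\begin{theorem}\label{t:general}
Let $X$ lie in the unit ball, and let $\tau\ge1$ and $0<b\le1/2$. Suppose that $|\xi|\le\tau$ and that, conditionally on $X$, the vector $\xi$ has mean zero and covariance at most $b^2I$. Then for $0<\e\le1$,
\[|s^*(X+\xi)-s^*(X)|\le\e s^*(X)+\frac{C_\e\tau}{\sqrt{\ln(1/b)}}.\]
\end{theorem}

\begin{proof}
Put $\eta^2=\tau^2/\ln(1/b)$. Condition on $X$, and let $\tilde\xi$ be a conditionally independent copy of $\xi$. Then $\E\ip\xi{\tilde\xi}=0$ and $\E\ip\xi{\tilde\xi}^2\le b^2\tau^2$. Since $e^t\le1+t+t^2e^{|t|}/2$,
\[\E e^{\ip\xi{\tilde\xi}/\eta^2}-1\le b^2\tau^2\eta^{-4}e^{\tau^2/\eta^2}\le b\ln^2(1/b).\]
By \eqref{e:chi} and averaging over $X$, the laws of $X+\xi+\eta G$ and $X+\eta G$ are within $\sqrt b\,\ln(1/b)$ in total variation. Apply Lemma \ref{l:stab} in both directions.
\end{proof}

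Samples from $X+\xi$ are covered by Theorem \ref{t:noise}, after rescaling. The logarithm is necessary, as one sees by taking $X=0$ and $\xi=\Delta_N-\E\Delta_N$.

\subsection{\label{s:price}Why two axioms had to change}

The original axiom of concentration gives the one-point space infinite dimension. Goal (4) then requires the dimension of $n$ points of pure noise $d^{-1/2}G$ to tend to infinity as $n$ and $d$ grow. But when $d\gg\ln n$, these points are with high probability at mutual distances above $1$, as observed in \cite{P08}. They do not form a L\'evy family. So no function can satisfy both that axiom and goal (4).

Pestov's second axiom is continuity in Gromov's distance $d_{conc}$. Recall that $d_{conc}(X,X')\le\e$ if $X$ and $X'$ can be coupled so that each feature of either one agrees with a feature of the other to within $\e$, outside an event of probability less than $\e$. Call a sequence $(\xi_m)$ \emph{pure noise} if it is uniformly bounded and centred, and its covariances tend to zero in operator norm.

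\begin{proposition}
Every bounded dataset is a limit of pure noise in Gromov's distance. Consequently, a function on bounded datasets is constant if it is continuous in Gromov's distance and tends along every pure noise sequence to its value at a point.
\end{proposition}

\begin{proof}
By scaling, let $|X|\le1$. Write $\hat x=(x,1)$, and let $\Theta$ be independent of $X$ and uniform on the unit sphere of $\R^m$. Then $\xi_m=\hat X\otimes\Theta$ is centred, has norm at most $\sqrt2$, and has covariance at most $(2/m)I$.

For $x,x'$ in the unit ball we have $\ip{\hat x}{\hat x'}\ge0$. Hence, for unit vectors $\vartheta,\vartheta'$,
\[|\hat x\otimes\vartheta-\hat x'\otimes\vartheta'|\ge|x-x'|,\]
with equality when $\vartheta=\vartheta'$. So every feature of $X$ is a feature of $\xi_m$. Conversely, if $f$ is a feature of $\xi_m$, then $F(x)=\E f(\hat x\otimes\Theta)$ is a feature of $X$. The Poincar\'e inequality on the sphere gives $\E|f(\xi_m)-F(X)|^2\le2/(m-1)$.
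\end{proof}

Thus the second axiom is incompatible with insensitivity to the noise of Theorem \ref{t:general}. We do not claim that it is incompatible with insensitivity to independent Gaussian noise alone.

\section{Comparison to other approaches}

\subsection{Second moments and distance features}

The intrinsic dimensionality of Ch\'avez et al.\ \cite{Ch} is the squared mean of the distance divided by twice its variance. Another inexpensive index is $1/\lambda$, where $\lambda$ is the largest eigenvalue of the covariance. Both are of order $N$ on the simplex $\Delta_N$. Distances to single datapoints, used as features in \cite{HSS}, are also almost constant there. Yet a feature with $N/2$ pieces splits this dataset into halves at distance $1$. So neither index satisfies Theorem \ref{t:curse}(a).

Pestov's dimension goes to the other extreme, and is of order $1$ on $\Delta_N$. The blurred dimension is of order $\ln N$.

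For data in the unit ball with $\lambda\le1/4$, Theorem \ref{t:general} and Theorem \ref{t:curse}(a) give
\[c\ln(1/\lambda)\le\partial^*\le C/\lambda^2 .\]
So $\partial^*$ and $1/\lambda$ tend to infinity on the same bounded families. The content of our results lies in the rates, which may differ exponentially.

\subsection{Other uses of Gaussian smoothing}

Klartag and Ordentlich \cite{KO} study the blur at which the maximal correlation between $X$ and $X+\sigma G$ drops below a constant. They bound it by the Poincar\'e constant of $X$, and show that the two are equivalent for log-concave $X$. The square of this maximal correlation is the second eigenvalue of our confusion graph. It cannot itself serve as a dimension, since one distant outlier brings it close to $1$. This is why the core and the second stage are needed.

The dimension-free convergence of blurred empirical measures of bounded support is due to Goldfeld et al.\ \cite{GGNP}. Gaussian blur is also used to estimate the local dimension of a manifold \cite{LIDL}, which is a different quantity from ours.

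\section{Discussion}

For Euclidean data, Pestov's expectation of a common cause behind noise sensitivity and computational hardness is borne out. The separations that a small blur destroys are the ones that make a noisy sample look low-dimensional. Once they are discounted, what remains can be approximated by eigenvectors and likelihood ratios. The discount is also no larger than blurring forces: any quantity that is bounded by $\sep_\kappa$, and that blurring never decreases, is bounded by $\sep^*_\kappa$.

The results have limits. We have not optimized the constant in Theorem \ref{t:alg}, and we do not know whether it can be brought close to $1$. The sample size, although optimal in the worst case, is exponential in the intrinsic dimension. Finally, the construction needs a Hilbert space in which to add the blur. It would be interesting to find a substitute for Gaussian blur in general metric spaces with measure.

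\begin{thebibliography}{99}

\bibitem{BL} Bakry, D. \& Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math. 123, 259--281.

\bibitem{BGRS} Beyer, K., Goldstein, J., Ramakrishnan, R. \& Shaft, U. (1999). When is ``nearest neighbor'' meaningful? Proc. ICDT, 217--235.

\bibitem{Bl} Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. \& M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. J. Mach. Learn. Res. 7, 247--282.

\bibitem{Ch} Ch\'avez, E., Navarro, G., Baeza-Yates, R. \& Marroqu\'\i n, J.~L. (2001). Searching in metric spaces. ACM Comput. Surveys 33, 273--321.

\bibitem{CCN} Chen, H.-B., Chewi, S. \& Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. J. Funct. Anal. 281, 109236.

\bibitem{CRK} Cohen, J., Rosenfeld, E. \& Kolter, J.~Z. (2019). Certified adversarial robustness via randomized smoothing. Proc. ICML.

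\bibitem{GGNP} Goldfeld, Z., Greenewald, K., Niles-Weed, J. \& Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inform. Theory 66. arXiv:1905.13576.

\bibitem{Gr} Gromov, M. (1999). Metric Structures for Riemannian and Non-Riemannian Spaces. Birkh\"auser.

\bibitem{GM} Gromov, M. \& Milman, V.~D. (1983). A topological application of the isoperimetric inequality. Amer. J. Math. 105, 843--854.

\bibitem{HSS} Hanika, T., Schneider, F.~M. \& Stumme, G. (2022). Intrinsic dimension of geometric data sets. Tohoku Math. J. 74. arXiv:1801.07985.

\bibitem{KVV} Kannan, R., Vempala, S. \& Vetta, A. (2004). On clusterings: good, bad and spectral. J. ACM 51, 497--515.

\bibitem{KO} Klartag, B. \& Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

\bibitem{KP} Klartag, B. \& Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

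\bibitem{Le94} Ledoux, M. (1994). A simple analytic proof of an inequality by P.~Buser. Proc. Amer. Math. Soc. 121, 951--959.

\bibitem{Le01} Ledoux, M. (2001). The Concentration of Measure Phenomenon. Amer. Math. Soc.

\bibitem{Mih} Mihail, M. (1989). Conductance and convergence of Markov chains: a combinatorial treatment of expanders. Proc. FOCS, 526--531.

\bibitem{Mi} Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. 177, 1--43.

\bibitem{P07} Pestov, V. (2007). Intrinsic dimension of a dataset: what properties does one expect? Proc. IJCNN. arXiv:cs/0703125.

\bibitem{P08} Pestov, V. (2008). An axiomatic approach to intrinsic dimension of a dataset. Neural Networks 21, 204--213. arXiv:0712.2063.

\bibitem{SHS} Stubbemann, M., Hanika, T. \& Schneider, F.~M. (2022). Intrinsic dimension for large-scale geometric learning. arXiv:2210.05301.

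\bibitem{LIDL} Tempczyk, P. et al. (2022). LIDL: local intrinsic dimension estimation using approximate likelihood. Proc. ICML.

\end{thebibliography}

\end{document}
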